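\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Nodal Neighborhood Mechanisms:\\The Limits of Minimal Peer Prediction under Unknown Noise Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peer Neighborhood mechanisms elicit continuous observations from data providers who share a public prior and update it privately. We ask how far this approach extends when the providers are Bayesian and the form of their measurement noise is known, but its level is not. For scalar Gaussian observations, we prove that no Peer Neighborhood mechanism with finite payments is strictly truthful on an interval of noise levels. We then construct a minimal mechanism that is strictly truthful at every noise level: it matches reports on the sign of a random Hermite polynomial. The construction extends to reversible noise models with a suitably regular eigenfunction expansion. In the scalar Gaussian model its incentives are weak, and unavoidably so. Among mechanisms that are truthful on an interval of noise levels and whose payments have second moment at most one, the largest penalty for a misreport of size $\delta\to0$ is $\exp(-\delta^{-2/3+o(1)})$ at almost every observation. Our mechanism attains this rate.
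\end{abstract}

\section{Introduction}
A Center that buys measurements from a crowd often knows from past tasks how a single measurement is distributed. It is less likely to know how much of the variation on the current task is signal and how much is noise. The Peer Neighborhood mechanisms of \citet{richardson2024peer} are designed for a Center in this position. They use a public prior, ask each Agent only for its observation, and pay when two reports fall in the same bin of a random partition. They are truthful for every belief update that satisfies a condition called Partition-Expected. Richardson and Faltings verify this condition for updates that add a point mass, and for continuous updates whose shape is fitted to the partitions.

A Bayesian Agent does not choose the shape of its update. Suppose the prior is $N(0,1)$ and two observations have correlation $\rho\in(0,1)$. An Agent who sees $o$ believes that a Peer's observation is distributed as $N(\rho o,1-\rho^2)$. The ratio of this density to the prior peaks at $o/\rho$, so a reward for surprisingly common reports invites exaggeration. A Center that knew $\rho$ could correct for this. We ask whether some choice of partitions, or any mechanism that asks only for the observation, can do so without knowing $\rho$.

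We show that no choice of partitions and scoring function with finite payments succeeds, even if $\rho$ is known to lie in a short interval. A small change to the payment does succeed. Let $h_n$ be the orthonormal Hermite polynomials. The Center draws a random $n\ge1$, and an Agent who reports $r$ against a Peer's report $y$ receives
\[
|h_n(y)| \quad\text{if $h_n(r)$ and $h_n(y)$ have the same sign,}
\]
and nothing otherwise. This is strictly truthful for all $\rho\in(0,1]$ at once, and two Agents are enough. The same idea works in any dimension for a class of noise models with an eigenfunction expansion, which we call noise families. We call the resulting mechanisms \emph{Nodal Neighborhood} mechanisms.

The use of Hermite zeros is forced. In the scalar Gaussian model, consider any mechanism that is truthful on an interval of correlations and whose payments have locally bounded second moments. We prove that the $n$th Hermite coefficient of its payment is a step function of the report, with jumps only at zeros of $h_n$. This lets us find the strongest possible incentives. The best penalty for a misreport of size $\delta$ is $\exp(-\delta^{-2/3+o(1)})$ at almost every observation, and $\rho^{(\pi^2/4+o(1))/\delta^2}$ in the worst case over a range $[-X,X]$. Our mechanism attains both rates. For isotropic Gaussian noise in two or more dimensions the obstruction disappears, and we obtain penalties of order at least $\delta^2$ on compact sets that avoid the origin.

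\subsection{Related Work}
A mechanism is \emph{minimal} if Agents report only their observations. When the Center knows the belief update, proper scoring rules give truthful minimal mechanisms \citep{miller2005}. \citet{frongillo2017} characterize minimal mechanisms on finite signal spaces. The Peer Truth Serum replaces knowledge of the update by a public prior and the self-predicting condition \citep{faltings2017}. The closest work to ours is its extension to continuous observations \citep{richardson2024peer,richardson2024thesis}. We take from that work the idea of isolating a point by many coarse partitions, each of which rewards reporting the correct bin.

Other mechanisms for Gaussian observations rest on different assumptions. \citet{radanovic2014} ask for a prediction along with the observation. \citet{kong2020} elicit Gaussian observations minimally under a flat prior, and otherwise use large populations or additional questions. \citet{song2026} score Gaussian reports when the noise levels are public. \citet{frongillo2025} study real signals with binary reports, and find that in a Gaussian model zero is the only finite equilibrium threshold of Output Agreement. Theorem~\ref{thm:impossible} shows that, when the noise level is unknown, every bounded mechanism has a limitation of this kind. We know of no earlier minimal mechanism for two Agents and one task that is strictly truthful for a proper Gaussian prior with an unknown noise level.

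Several ingredients have precedents. Multi-task mechanisms can be truthful knowing only the signs of the entries of the joint distribution minus the product of its marginals \citep{dasgupta2013,shnayder2016}. For Gaussians those signs change with $\rho$, so we use the signs of the eigenfunctions in the expansion of \citet{lancaster1958}, which do not. Building a score as an average of binary bets is standard \citep{ehm2016}. Our rigidity proof is an envelope argument in the style of \citet{milgrom2002}. \citet{jakobson2009} use the Borel--Cantelli lemma to bound the distance from a typical point to nodal sets, as we do in one half of Theorem~\ref{thm:margin}(b). For the other half we use a second moment method familiar from \citet{rudnick1998}, with a spacing count of the kind in \citet{fouvry1989}.

\section{Model}
A Center collects one report from each of at least two Agents. Each Agent makes an observation $o\in\RR^d$ whose marginal distribution is the \emph{public prior} $R$. After seeing $o$, the Agent holds a \emph{posterior} $\pi_o$ about the observation of a Peer. The Center does not know this posterior.

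A minimal mechanism pays $\tau(r,y)$ to an Agent who reports $r$ when the Peer reports $y$. Agents are risk-neutral, so we identify a randomized payment with its expectation. A term that depends only on $y$ has no effect on incentives and may be dropped. We write $\tau_r=\tau(r,\cdot)$ for what remains, and assume throughout that $\tau_r\in L^2(R)$ for each $r$. Unless marked otherwise, norms and inner products of functions are those of $L^2(R)$.

The \emph{margin} of the observation $o$ over the report $r$ is
\[
D(o,r)=\EX_{y\sim\pi_o}[\tau(o,y)-\tau(r,y)].
\]
A mechanism is \emph{weakly truthful} for an update if all margins are non-negative. It is \emph{strictly truthful} if they are positive whenever $r\ne o$. If this holds for every Agent's update, truthful reporting is a strict Bayes-Nash equilibrium.

A \emph{Peer Neighborhood} mechanism draws a partition of $\RR^d$ indexed by a random parameter $\theta$. Up to a term that depends only on $y$, it pays
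\begin{equation}\label{eq:PN}
\tau(r,y)=\EX_\theta\big[s_\theta(r)\,\one\{y\in\beta_\theta(r)\}\big],
\end{equation}
where $\beta_\theta(r)$ is the bin containing $r$ and $s_\theta(r)\ge0$ is the score of that bin. The extension of the Peer Truth Serum takes $s_\theta(r)$ proportional to $1/R(\beta_\theta(r))$. We place no restriction on the shapes of the bins or on the distribution of $\theta$.

\section{Nodal Neighborhood Mechanisms}
\subsection{Noise Families}
We first describe measurement noise of known form and unknown level $t$. For a ball $B$, let $\|\phi\|_{C^2(B)}$ be the largest of the suprema over $B$ of the norms of $\phi$, its gradient and its Hessian.

\begin{definition}\label{def:family}
A \emph{noise family} over $R$ consists of an orthonormal basis $\phi_0=1,\phi_1,\phi_2,\dots$ of $L^2(R)$ made of $C^2$ functions, and \emph{rates} $0=\lambda_0<\lambda_1\le\lambda_2\le\dots\to\infty$, such that:
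\begin{itemize}
\item[(N1)] $\sum_n e^{-\lambda_nt}\|\phi_n\|_{C^2(B)}<\infty$ for every ball $B$ and every $t>0$;
\item[(N2)] $p_t(x,y)=\sum_n e^{-\lambda_nt}\phi_n(x)\phi_n(y)$ is non-negative for every $t>0$;
\item[(N3)] $p_t(x,y)\to0$ as $t\to0$ whenever $x\ne y$.
\end{itemize}
Its \emph{update kernels} are the probability measures $K^t_o(dy)=p_t(o,y)R(dy)$. We let $K_o^0$ be the point mass at $o$, and $K_o^\infty=R$.
\end{definition}

These kernels are Bayesian posteriors. Draw a hidden state $\xi\sim R$, and let each Agent $i$ independently observe $o_i\sim K^{t_i}_\xi$, where $t_i>0$. By symmetry of $p_t$, each $o_i$ has distribution $R$ and the posterior of Agent $i$ about $\xi$ is $K^{t_i}_{o_i}$. By orthonormality, its posterior about $o_j$ is $K_{o_i}^{t_i+t_j}$.

Our main example is the \emph{scalar Gaussian family}:
\[
R=N(0,1),\qquad \phi_n=h_n,\qquad \lambda_n=n,\qquad K_o^t=N(\rho o,1-\rho^2)\ \text{ with }\rho=e^{-t}.
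\]
Here $h_n=\mathit{He}_n/\sqrt{n!}$, where $\mathit{He}_n$ is the monic Hermite polynomial for the weight $e^{-x^2/2}$.

\begin{proposition}\label{prop:examples}
For any $\kappa_1,\dots,\kappa_d>0$, the products $\prod_jh_{n_j}(x_j)$ with rates $\sum_j\kappa_jn_j$ form a noise family over $N(0,I_d)$. Its kernels are $\bigotimes_jN(\rho_jo_j,1-\rho_j^2)$ with $\rho_j=e^{-\kappa_jt}$. A smooth change of coordinates carries it to a noise family over any given prior with a positive $C^\infty$ density. The rates are distinct if the $\kappa_j$ are linearly independent over $\mathbb{Q}$.
\end{proposition}
The proof is in Appendix~\ref{app:families}. An Agent may also be unsure of the noise level, so we allow mixtures.

\begin{definition}
A \emph{noise update} is a posterior $\pi_o=\int K_o^t\,\mu(dt)$, where $\mu$ is a probability measure on $\{0\}\cup[t_0,\infty]$ for some $t_0>0$, and $\mu(\{\infty\})<1$. The measure $\mu$ is private and may depend on the Agent and on $o$.
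\end{definition}
This includes the additive updates $(1-\alpha)R+\alpha K_o^t$. The case $t=0$ is the Empirical Update of \citet{richardson2024peer}.

\subsection{Nodal Partitions}
By an \emph{eigenfunction} we mean a linear combination $\phi$, with $\|\phi\|=1$, of basis functions that share one rate $\lambda(\phi)>0$. For all $t\in[0,\infty]$ it satisfies
\begin{equation}\label{eq:eigen}
\EX_{y\sim K_o^t}[\phi(y)]=e^{-\lambda(\phi)t}\phi(o).
\end{equation}
A finite noise level changes the size of this expectation and leaves its sign alone. We therefore partition by signs.

\begin{definition}
The \emph{nodal partition} of an eigenfunction $\phi$ has the two bins $\{\phi>0\}$ and $\{\phi\le0\}$. We write $\beta_\phi(r)$ for the bin containing $r$. A distribution $\Psi$ over eigenfunctions is \emph{sign-isolating} if $\EX_{\phi\sim\Psi}|\phi(x)|<\infty$ for all $x$, and $\Psi(\{\phi:\phi(x)\phi(x')<0\})>0$ for all $x\ne x'$.
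\end{definition}

\begin{proposition}\label{prop:isolating}
In every noise family, for all $x\ne x'$ there is an $n\ge1$ with $\phi_n(x)\phi_n(x')<0$. Consequently a sign-isolating distribution exists.
\end{proposition}
The proof is in Appendix~\ref{app:partitions}.

\subsection{Incentive-Compatibility}
\begin{definition}
Given a sign-isolating $\Psi$, the \emph{Nodal Neighborhood} mechanism pays
\begin{equation}\label{eq:nodal}
\tau(r,y)=\EX_{\phi\sim\Psi}\big[\,|\phi(y)|\,\one\{y\in\beta_\phi(r)\}\big].
\end{equation}
\end{definition}
The difference from Equation~\ref{eq:PN} is that the reward for a match depends on where the Peer's report lies inside the bin.

\begin{theorem}\label{thm:truthful}
In every noise family, a Nodal Neighborhood mechanism has finite non-negative payments with $\|\tau_r\|\le1$, and is strictly truthful for every noise update. Its margin is
\begin{equation}\label{eq:margin}
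D(o,r)=\EX_{\phi\sim\Psi}\Big[\,|\phi(o)|\,\one\{r\notin\beta_\phi(o)\}\int e^{-\lambda(\phi)t}\mu(dt)\Big].
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:truthful}. In the scalar Gaussian family we take $\Psi(h_n)$ proportional to $n^{-3}$ for $n\ge1$, and call the result the \emph{Hermite mechanism}. This $\Psi$ is sign-isolating by Proposition~\ref{prop:isolating} and the inequality of \citet{indritz1961}:
\begin{equation}\label{eq:indritz}
|h_n(x)|\le e^{x^2/4}\qquad\text{for all $n\ge0$ and $x\in\RR$.}
\end{equation}
The Center can run it by drawing one $n$ and evaluating $h_n$ at the two reports.

\section{Analysis of Truthful Mechanisms}
We now ask what other mechanisms could achieve. Fix a non-empty open interval $I\subset(0,\infty)$, however short. Write $D_t$ for the margin under $\pi_o=K_o^t$. We call a mechanism weakly or strictly truthful \emph{on $I$} if it has that property for each of these updates with $t\in I$. The results of this section use no mixtures.

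\subsection{Rigidity}
Let $m_n(r)=\langle\tau_r,\phi_n\rangle$ be the coefficients of the payment. Then
\begin{equation}\label{eq:expansion}
D_t(o,r)=\sum_{n\ge0}e^{-\lambda_nt}\phi_n(o)\big(m_n(o)-m_n(r)\big).
\end{equation}
At a single noise level, the Center can balance the terms of this sum against each other to first order in $r-o$. On an interval of noise levels, terms with different rates must balance separately.

\begin{theorem}\label{thm:rigid}
Consider a noise family with distinct rates, and an open ball $B$. Suppose that $\sup_{r\in B}\|\tau_r\|<\infty$, and that $D_t(o,r)\ge0$ for all $o,r\in B$ and $t\in I$. Then each $m_n$ is constant on every connected component of $B\cap\{\phi_n\ne0\}$.
\end{theorem}
The proof is in Appendix~\ref{app:rigid}. It assumes no continuity of the payment in the report. In fact, the theorem shows that regular dependence on the report destroys all incentives.

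\begin{corollary}\label{cor:smooth}
Suppose the rates are distinct and the zero set of each $\phi_n$ has Lebesgue measure zero. If $\tau$ is weakly truthful on $I$ and $r\mapsto\tau_r$ is locally Lipschitz into $L^2(R)$, then $\tau_r$ does not depend on $r$. In the scalar Gaussian family it suffices that $r\mapsto\tau_r$ be continuous.
\end{corollary}
The proof is in Appendix~\ref{app:rigid}.

\subsection{Failure of Peer Neighborhoods}
In the scalar Gaussian family, the payment can change only by jumps at Hermite zeros. A jump at a non-zero root of $h_n$ turns out to be a polynomial in the Peer's report, of high degree when $n$ is large. Bounded payments cannot make such jumps.

\begin{theorem}\label{thm:impossible}
In the scalar Gaussian family, let $\tau$ be weakly truthful on $I$.
\begin{itemize}
\item[(a)] Suppose each $\tau_r(y)$ grows at most polynomially as $|y|\to\infty$, with a degree and constants that may depend on $r$. Then $\tau_r=\tau_{r'}$ almost everywhere for some $r\ne r'$. In particular, no Peer Neighborhood mechanism with finite payments is strictly truthful on $I$.
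\item[(b)] Suppose $\tau$ is bounded on $J\times\RR$ for every bounded interval $J$. Then $\tau_r$, as an element of $L^2(R)$, depends only on the sign of $r$.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:impossible}. The Partition-Expected condition implies strict truthfulness. So, as long as payments are finite, no partition space and scoring function make that condition hold for Gaussian updates on an interval of noise levels.

Part (b) also applies to bounded mechanisms with other report spaces. If one reporting rule $\sigma$ is a symmetric equilibrium for all $t\in I$, then $\tau(\sigma(r),\sigma(y))$ is weakly truthful on $I$. Only the sign of the observation can then be strictly incentivized. Output Agreement on signs achieves that much.

\section{Strength of the Incentives}
\subsection{Small Misreports}
Consider the scalar Gaussian family and fix $t>0$. Margins scale with payments, so we normalize the second moment. Let
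\[
D^*(o,r)=\sup\big\{D_t(o,r):\ \tau\text{ is weakly truthful on $I$ and }\|\tau_x\|\le1\text{ for all }x\big\}.
\]
The mechanism in this supremum may be tailored to $t$, $o$ and $r$. Let $D^H$ be the margin of the Hermite mechanism at level $t$. By Theorem~\ref{thm:truthful}, $0<D^H(o,r)\le D^*(o,r)$ for $r\ne o$.

\begin{theorem}\label{thm:margin}
In the scalar Gaussian family, the following hold both for $D=D^*$ and for $D=D^H$.
\begin{itemize}
\item[(a)] Fix $X>0$, and let $\underline D(\delta)$ be the infimum of $D(o,r)$ over $o,r\in[-X,X]$ with $|o-r|=\delta$. Then
\[
\lim_{\delta\to0}\ \delta^2\log\frac1{\underline D(\delta)}=\frac{\pi^2t}{4}.
\]
\item[(b)] For Lebesgue almost every $o$,
\[
\lim_{r\to o}\ \frac{\log\log(1/D(o,r))}{\log(1/|r-o|)}=\frac23.
\]
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:margin}. The margin is governed by the first $n$ for which a zero of $h_n$ separates $o$ from $r$, because noise damps that term by $\rho^n$. The polynomials $h_1,\dots,h_n$ together have about $n^{3/2}$ zeros in a fixed interval, which suggests $n\approx\delta^{-2/3}$. Most of the proof of (b) goes to showing that these zeros are spread evenly enough. Next to the origin they leave a gap of length about $\pi/(2\sqrt n)$, which gives (a).

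When each Agent's own noise level is private, more Peers do not help, and neither does access to the hidden state. Fix the other Agents' noise levels, and let the payment to Agent $i$ depend on $\xi$ and on all of their observations. Taking its conditional expectation given $\xi$ preserves the Agent's expected payments and does not increase the second moment. The Agent's posterior about $\xi$ is $K_o^{t_i}$. If the mechanism is weakly truthful for all $t_i\in I$, it is therefore subject to the same upper bounds on margins.

\subsection{Isotropic Noise in Higher Dimensions}
Theorem~\ref{thm:rigid} requires distinct rates. When a rate is repeated, the nodal partitions can vary continuously, and the incentives can be much stronger.

\begin{proposition}\label{prop:isotropic}
Let $d\ge2$, $R=N(0,I_d)$ and $K_o^t=N(\rho o,(1-\rho^2)I_d)$ with $\rho=e^{-t}$. There is a Nodal Neighborhood mechanism with $\tau(r,y)\le C_d(1+|y|^2)$ and the following property. For every $t>0$ and every compact $A\subset\RR^d\setminus\{0\}$, there is $c>0$ such that $D_t(o,r)\ge c|o-r|^2$ for all $o,r\in A$.
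\end{proposition}
The proof is in Appendix~\ref{app:isotropic}. The mechanism uses random eigenfunctions of degrees one and two, and acts as a spherical scoring rule in each of the two eigenspaces. These reveal the directions of $o$ and of the matrix $oo^\top-I_d$. The second direction determines $|o|$ when $d\ge2$. When $d=1$ it only says whether $|o|>1$.

\section{Conclusion}
For scalar Gaussian observations with an unknown noise level, strict truthfulness is beyond every Peer Neighborhood mechanism with finite payments. It can be reached by partitioning along the zeros of eigenfunctions and weighting a match by the Peer's report, and this works in every noise family. In the scalar Gaussian case the penalty for small misreports is exponentially small, at rates that no exactly truthful mechanism with bounded second moments can improve. This is a quantitative reason to ask for more than the observation in that setting.

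Our lower bounds concern exact truthfulness, and we have not compared the truthful equilibrium with other equilibria. We leave open whether bounded payments can be strictly truthful for isotropic noise in two or more dimensions.

\appendix

\section{Nodal Neighborhood Mechanisms}
We will use two consequences of (N1). For $t>0$, the series for $p_t(x,\cdot)$ converges in $L^2(R)$, uniformly for $x$ in a ball. Hence $x\mapsto p_t(x,\cdot)$ is continuous into $L^2(R)$. Also, $\|p_t(x,\cdot)\|^2=\sum_ne^{-2\lambda_nt}\phi_n(x)^2$ is non-increasing in $t$.

\subsection{Noise Families}\label{app:families}
\begin{proof}[Proof of Proposition~\ref{prop:examples}]
The Hermite products are an orthonormal basis for $N(0,I_d)$, and only finitely many have rate below any given bound. By Equation~\ref{eq:indritz} and $h_n'=\sqrt n\,h_{n-1}$, their $C^2(B)$ norms are $O(1+\sum_jn_j)$. This gives (N1).

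Mehler's formula states that, for $0<\rho<1$, the sum $\sum_n\rho^nh_n(x)h_n(y)$ is the density at $y$ of $N(\rho x,1-\rho^2)$ with respect to $N(0,1)$. Taking products identifies the kernels and gives (N2). For fixed $x\ne y$, the resulting density is $O(t^{-d/2}e^{-c/t})$ as $t\to0$, for some $c>0$. This gives (N3).

By \citet{greene1979}, two smooth positive volume forms on $\RR^d$ with the same finite total volume are related by a diffeomorphism. So a prior with a positive $C^\infty$ density is pushed to $N(0,I_d)$ by some diffeomorphism $F$. The functions $\phi_n\circ F$ are an orthonormal basis for that prior. They satisfy (N1) by the chain rule, and they inherit (N2) and (N3). The claim about distinct rates is immediate.
\end{proof}

\subsection{Nodal Partitions}\label{app:partitions}
\begin{proof}[Proof of Proposition~\ref{prop:isolating}]
Suppose $\phi_n(x)\phi_n(x')\ge0$ for all $n\ge1$. Then $p_t(x,x')\ge\phi_0(x)\phi_0(x')=1$ for all $t>0$, which contradicts (N3). Now take $\Psi(\phi_n)$ proportional to $2^{-n}e^{-\lambda_n}$ for $n\ge1$. It gives positive probability to each of these functions, and $\EX_\Psi|\phi(x)|<\infty$ by (N1).
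\end{proof}

\subsection{Incentive-Compatibility}\label{app:truthful}
\begin{proof}[Proof of Theorem~\ref{thm:truthful}]
We have $0\le\tau(r,y)\le\EX_\Psi|\phi(y)|<\infty$, and Jensen's inequality gives $\|\tau_r\|^2\le\EX_\Psi\|\phi\|^2=1$. Checking the two possible bins of $r$ shows that
\[
|\phi(y)|\,\one\{y\in\beta_\phi(r)\}=\max(-\phi(y),0)+\phi(y)\,\one\{\phi(r)>0\}.
\]
The first term does not depend on $r$. By Cauchy--Schwarz,
\[
\EX_\Psi\EX_{y\sim\pi_o}|\phi(y)|\le\EX_\Psi|\phi(o)|+\|p_{t_0}(o,\cdot)\|<\infty,
\]
so we may exchange expectations. Equation~\ref{eq:eigen} then gives
\begin{equation}\label{eq:signed}
D(o,r)=\EX_\Psi\Big[\phi(o)\big(\one\{\phi(o)>0\}-\one\{\phi(r)>0\}\big)\int e^{-\lambda(\phi)t}\mu(dt)\Big],
\end{equation}
which equals the expression in Equation~\ref{eq:margin}. The inner integral is positive because $\mu(\{\infty\})<1$. The integrand is therefore non-negative, and it is positive when $\phi(o)\phi(r)<0$. For $r\ne o$ this event has positive probability.
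\end{proof}

\section{Analysis of Truthful Mechanisms}
\subsection{Rigidity}\label{app:rigid}
\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $M=\sup_{r\in B}\|\tau_r\|$, so that $|m_n|\le M$ on $B$. For $r,x\in B$ define
\[
U_t(r,x)=\sum_ne^{-\lambda_nt}m_n(r)\phi_n(x),\qquad V_t(x)=U_t(x,x),\qquad g_t(x)=\sum_ne^{-\lambda_nt}m_n(x)\nabla\phi_n(x).
\]
Here $U_t(r,x)$ is the expected payment for reporting $r$ after observing $x$. By (N1), $g_t$ is bounded on $B$, and the Hessian of $U_t(r,\cdot)$ is bounded on $B$ uniformly in $r$. Weak truthfulness and Taylor's theorem give, for $t\in I$ and $x,x'\in B$,
\begin{equation}\label{eq:envelope}
V_t(x')\ge U_t(x,x')\ge V_t(x)+g_t(x)\cdot(x'-x)-C_t|x'-x|^2.
\end{equation}

Fix $a,b\in B$ and a positive integer $k$. Put $v=b-a$, $x_i=a+iv/k$ and $S_k(t)=\frac1k\sum_{i=0}^{k-1}g_t(x_i)\cdot v$. Summing Equation~\ref{eq:envelope} over consecutive points, once in each direction, gives
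\[
S_k(t)-\frac{C_t|v|^2}{k}\ \le\ V_t(b)-V_t(a)\ \le\ S_k(t)+\frac{(g_t(b)-g_t(a))\cdot v+C_t|v|^2}{k}.
\]
So $S_k(t)\to V_t(b)-V_t(a)$ for every $t\in I$. We can also write $S_k(t)=\sum_ne^{-\lambda_nt}s_{k,n}$, where
\[
s_{k,n}=\frac1k\sum_{i=0}^{k-1}m_n(x_i)\nabla\phi_n(x_i)\cdot v,\qquad |s_{k,n}|\le M|v|\,\|\phi_n\|_{C^2(B)}.
\]
By a diagonal argument, pass to a subsequence of $k$ along which $s_{k,n}\to s_n$ for every $n$. Dominated convergence yields
\[
\sum_ne^{-\lambda_nt}\big[m_n(b)\phi_n(b)-m_n(a)\phi_n(a)-s_n\big]=0\qquad(t\in I).
\]
By (N1) this series converges absolutely and is holomorphic for $\operatorname{Re}t>0$, so it vanishes for all $t>0$. Suppose $n$ is the first index with a non-zero bracket. Since the rates are distinct, multiplying by $e^{\lambda_nt}$ and letting $t\to\infty$ gives a contradiction. Hence, for every $n$,
\begin{equation}\label{eq:coefficient}
m_n(b)\phi_n(b)-m_n(a)\phi_n(a)=s_n.
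\end{equation}

Since $|s_n|\le M|b-a|\,\|\phi_n\|_{C^2(B)}$ and $a,b$ were arbitrary, $m_n\phi_n$ is Lipschitz on $B$. So $m_n$ is continuous wherever $\phi_n\ne0$. Now suppose the segment from $a$ to $b$ contains no zero of $\phi_n$. Put $m(u)=m_n(a+uv)$ and $f(u)=\phi_n(a+uv)$. The $s_{k,n}$ are then Riemann sums of the continuous function $mf'$. Applying Equation~\ref{eq:coefficient} to each initial part of the segment gives
\[
m(u)f(u)-m(0)f(0)=\int_0^um(s)f'(s)\,ds\qquad(0\le u\le1).
\]
Thus $mf$ is continuously differentiable, and so is $m$. Differentiating gives $m'f=0$, so $m$ is constant. Hence $m_n$ is locally constant on $B\cap\{\phi_n\ne0\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
The norms $\|\tau_r\|$ are bounded on every ball, so Theorem~\ref{thm:rigid} applies. Each $m_n$ is locally Lipschitz and has zero gradient almost everywhere, so it is constant. In the scalar Gaussian family each $m_n$ is locally constant outside a finite set, so continuity already makes it constant.
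\end{proof}

\subsection{Failure of Peer Neighborhoods}\label{app:impossible}
We use a theorem of \citet{schur1929}: for all sufficiently large $n$, the polynomial $\mathit{He}_n(x)$ for even $n$, and $\mathit{He}_n(x)/x$ for odd $n$, is irreducible over $\mathbb{Q}$. A non-zero root of such an $h_n$ has algebraic degree $n$ or $n-1$. Therefore each $z\ne0$ is a zero of only finitely many $h_n$.

\begin{lemma}\label{lem:jumps}
In the scalar Gaussian family, suppose the hypotheses of Theorem~\ref{thm:rigid} hold on a bounded open interval $J$. Suppose also that for some $C$ and some integer $M\ge0$, every $r\in J$ satisfies $|\tau_r(y)|\le C|y|^M$ for almost all $|y|\ge C$. Then $\tau_r$ is the same for all $r$ in any open interval $J'\subset J$ that contains neither $0$ nor a zero of $h_0,\dots,h_M$.
\end{lemma}
\begin{proof}
Fix $z\in J'$. By Theorem~\ref{thm:rigid}, each $m_n$ is a step function with finitely many steps, so it has a limit as $r\downarrow z$. The norms $\|\tau_r\|$ are bounded, so $\tau_r$ converges weakly to some $\tau_{z+}$. The functions that obey the growth bound form a closed convex subset of $L^2(R)$. This subset is weakly closed, so $\tau_{z+}$ obeys the bound too.

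The $n$th coefficient of $\tau_{z+}-\tau_z$ vanishes unless $h_n(z)=0$. There are finitely many such $n$, and all of them exceed $M$. So $\tau_{z+}-\tau_z$ is either zero or a polynomial of degree greater than $M$. The growth bound excludes the second case. The same argument applies from the left. Every $m_n$ is thus a continuous step function on $J'$, and hence constant there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Part (b) is Lemma~\ref{lem:jumps} with $M=0$.

For (a), let $E_M$ be the set of reports $r$ such that $\|\tau_r\|\le M$ and $|\tau_r(y)|\le M|y|^M$ for almost all $|y|\ge M$. The sets $E_1,E_2,\dots$ cover $\RR$. By Baire's theorem, some $E_M$ is dense in a bounded open interval $J$.

For each $r\in J$, choose a sequence $r_k\to r$ in $E_M\cap J$ along which $\tau_{r_k}$ converges weakly, and call the limit $\tilde\tau_r$. For $r\in E_M$, choose the constant sequence. Every $\tilde\tau_r$ obeys the two bounds that define $E_M$. For $o,r\in J$ with chosen sequences $o_k,r_k$, and for $t\in I$, weak truthfulness gives
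\[
\langle\tau_{o_k}-\tau_{r_k},\,p_t(o_k,\cdot)\rangle\ge0.
\]
The first argument converges weakly and the second converges in norm. Hence $\langle\tilde\tau_o-\tilde\tau_r,p_t(o,\cdot)\rangle\ge0$. Lemma~\ref{lem:jumps} now shows that $\tilde\tau_r$ is the same for all $r$ in some open subinterval of $J$. That subinterval contains two distinct points $r,r'$ of $E_M$, and $\tau_r=\tau_{r'}$. In particular, $D_t(r,r')=0$ for all $t>0$.

Finally, Equation~\ref{eq:PN} gives $0\le\tau(r,y)\le\tau(r,r)$. If the payments of a Peer Neighborhood mechanism are finite, each $\tau_r$ is therefore bounded, and the argument above applies.
\end{proof}

\section{Strength of the Incentives}
\subsection{Small Misreports}\label{app:margin}
Throughout, $\rho=e^{-t}$ and $\nu=\sqrt{n+1/2}$. We write $f\asymp g$ when $f/g$ lies between two positive constants. We first reduce both margins to the positions of Hermite zeros.

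\begin{lemma}\label{lem:reduce}
(i) Let $N\ge0$. Suppose that for each $n<N$, either $h_n(o)=0$ or $h_n$ has no zero in the closed interval between $o$ and $r$. Then $D^*(o,r)\le2e^{o^2/4}\rho^N/(1-\rho)$.

(ii) If $h_n(o)h_n(r)<0$, then $D^H(o,r)\ge\rho^n|h_n(o)|/(2n^3)$.
\end{lemma}
\begin{proof}
For (i), Theorem~\ref{thm:rigid} shows that the terms with $n<N$ in Equation~\ref{eq:expansion} vanish. We bound the others using $|m_n|\le1$ and Equation~\ref{eq:indritz}. For (ii), we keep one term of Equation~\ref{eq:margin} and use $\Psi(h_n)\ge1/(2n^3)$.
\end{proof}

The next lemma is the classical Liouville--Green approximation. We include a proof because we need its precise error term.

\begin{lemma}\label{lem:hermite}
Distinct zeros of $h_n$ are at least $\pi/\nu$ apart. For fixed $X$ and large $n$, uniformly on $[-X,X]$,
\[
h_n(x)=a_n(x)\Big[\cos\Big(\zeta_n(x)-\frac{n\pi}2\Big)+O(\nu^{-3})\Big],\qquad\zeta_n(x)=\nu x-\frac{x^3}{24\nu}+O(\nu^{-3}),
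\]
where $a_n(x)\asymp\nu^{-1/2}$.
\end{lemma}
\begin{proof}
The function $u=h_ne^{-x^2/4}$ solves $u''+qu=0$ with $q=\nu^2-x^2/4\le\nu^2$. Sturm's comparison theorem gives the first claim.

For large $n$, put $\zeta_n(x)=\int_0^x\sqrt q$ on $[-X,X]$. Expanding the square root gives the stated formula for $\zeta_n$. Write $u(x)=q(x)^{-1/4}W(\zeta_n(x))$. Substitution gives $W''+W=-\psi W$, where
\[
\psi=q^{-3/4}\frac{d^2}{dx^2}q^{-1/4}=O(\nu^{-4}).
\]
The initial values are $W(0)=\nu^{1/2}h_n(0)$ and $W'(0)=\nu^{-1/2}h_n'(0)$. One of them vanishes by parity. The other is found from
\[
h_{2m}(0)=(-1)^m2^{-m}\binom{2m}{m}^{1/2},\qquad h_{2m+1}'(0)=\sqrt{2m+1}\,h_{2m}(0).
\]
By Stirling's formula, these are the initial values of $A_n\cos(\zeta-n\pi/2)$ for some $A_n\asymp1$. Variation of constants gives
\[
W(\zeta)=A_n\cos(\zeta-n\pi/2)-\int_0^\zeta\sin(\zeta-s)\,\psi\,W(s)\,ds.
\]
Since $|\zeta|=O(\nu)$, the integral is $O(\nu^{-3})\sup|W|$. Hence $\sup|W|=O(1)$, and the claim follows with $a_n=A_nq^{-1/4}e^{x^2/4}$.
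\end{proof}

\subsubsection*{The Worst Case}
\begin{proof}[Proof of Theorem~\ref{thm:margin}(a)]
Since $D^H\le D^*$, it suffices to bound $D^*$ from above and $D^H$ from below.

Take $o=0$ and $r=\delta$. For odd $n$ we have $h_n(0)=0$. For even $n$ we have $h_n(0)\ne0$, and a zero $z\in(0,\delta]$ comes with the zero $-z$. By Lemma~\ref{lem:hermite}, this forces $2\delta\ge\pi/\nu$. So Lemma~\ref{lem:reduce}(i) applies with $N=\pi^2/(4\delta^2)-1/2$, and the lower limit in (a) is at least $\pi^2t/4$.

For the other direction, fix $\epsilon\in(0,1)$. Let $n=\lceil(1+\epsilon)^2\pi^2/(4\delta^2)\rceil$ and $\vartheta(x)=\zeta_n(x)-n\pi/2$. As $\delta\to0$, Lemma~\ref{lem:hermite} gives, uniformly on $[-X,X]$ and over pairs with $|o-r|=\delta$,
\[
|\vartheta(o)-\vartheta(r)|\to(1+\epsilon)\frac\pi2,\qquad\frac{h_n}{a_n}-\cos\vartheta\to0,\qquad\frac{h_{n+1}}{a_{n+1}}-\sin\vartheta\to0.
\]
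For small $\delta$, the interval between $\vartheta(o)$ and $\vartheta(r)$ has length between $\pi/2+\epsilon\pi/4$ and $\pi$. It therefore contains a multiple of $\pi/2$ at distance at least $\epsilon\pi/8$ from both ends. Either the cosine or the sine vanishes there. That function has opposite signs at the two ends, with absolute values at least $\sin(\epsilon\pi/8)$.

So one of $h_n$ and $h_{n+1}$ has opposite signs at $o$ and $r$, and has absolute value at least $c_\epsilon n^{-1/4}$ at $o$. Lemma~\ref{lem:reduce}(ii) gives $\log(1/D^H(o,r))\le tn+O(\log n)$. The upper limit in (a) is thus at most $(1+\epsilon)^2\pi^2t/4$, and we let $\epsilon\to0$.
\end{proof}

\subsubsection*{Typical Observations}
For $x>0$ and a positive integer $j$, define
\[
G_j(x)=\frac{\pi^2j^2}{2x^2}+\frac{x^2}{24}-\frac34.
\]
We show that $h_{2m+1}$ changes sign near the point where $G_j$ crosses the integer $m$, and then that such crossings occur close to almost every $x$.

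\begin{lemma}\label{lem:phase}
Fix a compact interval $J\subset(0,\infty)$. For large $j$, uniformly over $x\in J$ and integers $m$ with $|m-G_j(x)|\le1$,
\[
(-1)^{m+j}h_{2m+1}(x)=c_{m,j}(x)\big[m-G_j(x)+O(j^{-2})\big],\qquad c_{m,j}(x)\asymp j^{-3/2}.
\]
\end{lemma}
\begin{proof}
Let $n=2m+1$, so that $\nu\asymp j$. By Lemma~\ref{lem:hermite}, $\zeta_n^2=\nu^2x^2-x^4/12+O(j^{-2})$. Therefore
\[
\zeta_n-\pi j=\frac{\zeta_n^2-\pi^2j^2}{\zeta_n+\pi j}=\frac{2x^2(m-G_j(x))+O(j^{-2})}{\zeta_n+\pi j}=O(j^{-1}).
\]
It follows that
\[
(-1)^{m+j}\cos(\zeta_n-n\pi/2)=\sin(\zeta_n-\pi j)=\zeta_n-\pi j+O(j^{-3}).
\]
Lemma~\ref{lem:hermite} now gives the claim with $c_{m,j}=2x^2a_n/(\zeta_n+\pi j)$.
\end{proof}

\begin{lemma}\label{lem:count}
Fix $\epsilon\in(0,1/2)$. For a large integer $L$, let $A=L^{1-\epsilon/2}$. The number $T$ of integer solutions of
\[
|aj^2-a'l^2|\le L,\qquad1\le a,a'\le A,\qquad L<j,l\le2L,
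\]
is $O(L^{2-\epsilon/5})$.
\end{lemma}
\begin{proof}
Let $d^*$ be the largest number of divisors of a positive integer up to $4L^2$. The divisor bound gives $d^*=O(L^{\epsilon/20})$. By symmetry we may assume $a\le a'$. Consider the solutions with $P\le a'<2P$, where $P\le A$ is a power of two. They satisfy
\[
\Big|\frac a{a'}-\frac{l^2}{j^2}\Big|\le\Delta,\qquad\Delta=\frac1{PL}.
\]
Cut $\RR$ into consecutive half-open intervals of length $\Delta$. Let $X_i$ count the pairs $(a,a')$ with $1\le a\le a'$ and $P\le a'<2P$ whose ratio $a/a'$ lies in the $i$th interval. Let $Y_i$ count the pairs $(j,l)$ for which $l^2/j^2$ lies there. The number of solutions under consideration is at most
\[
\sum_{|i-i'|\le1}X_iY_{i'}\le3\Big(\sum_iX_i^2\Big)^{1/2}\Big(\sum_iY_i^2\Big)^{1/2}.
\]

If $a_1/a_1'$ and $a_2/a_2'$ lie in the same interval, then $|a_1a_2'-a_2a_1'|\le4P^2\Delta=4P/L<1$. So $a_1a_2'=a_2a_1'$. Choosing $a_1$ and $a_2'$ first gives $\sum_iX_i^2\le4P^2d^*$.

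If $l_1^2/j_1^2$ and $l_2^2/j_2^2$ lie in the same interval, then $|l_1/j_1-l_2/j_2|\le\Delta$, because the sum of these two ratios exceeds $1$. So $|l_1j_2-l_2j_1|\le4L/P$. Choosing $l_1$ and $j_2$, then the value of $l_2j_1$, and then its factorization gives $\sum_iY_i^2\le L^2(8L/P+1)d^*\le9L^3d^*/P$.

The count for this $P$ is therefore at most $18d^*P^{1/2}L^{3/2}$. Summing over $P$ gives $T=O(d^*A^{1/2}L^{3/2})=O(d^*L^{2-\epsilon/4})=O(L^{2-\epsilon/5})$.
\end{proof}

\begin{lemma}\label{lem:metric}
Fix $\epsilon\in(0,1/2)$ and $\sigma\in\{-1,1\}$, and write $\eta=L^{-1+\epsilon}$. For almost every $x>0$ and all sufficiently large powers of two $L$, there are integers $j\in(L,2L]$ and $m$ such that $\sigma(G_j(x)-m)\in[\eta,2\eta]$.
\end{lemma}
\begin{proof}
The substitution $\alpha=\pi^2/(2x^2)$ preserves null sets. It gives $G_j=\alpha j^2+b(\alpha)$, where $b(\alpha)=\pi^2/(48\alpha)-3/4$. Fix a smooth $w\ge0$ with compact support in $(0,\infty)$. It suffices to prove the claim for almost every $\alpha$ with $w(\alpha)>0$.

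Fix a smooth $\chi\ge0$ with support in $[1,2]$ and integral $1$. The periodic function $\chi_L(u)=\sum_{m\in\mathbb{Z}}\chi(\sigma(u-m)/\eta)$ has Fourier coefficients satisfying
\[
c_0=\eta,\qquad|c_a|\le\eta,\qquad|c_a|\le C_k\,\eta\,(\eta|a|)^{-k}\quad\text{for all $k\ge1$ and $a\ne0$}.
\]
Let $A=L^{1-\epsilon/2}$. Since $\eta A=L^{\epsilon/2}$, taking $k$ large gives $\sum_{|a|>A}|c_a|=O(1/L)$. Writing $\mathrm e(u)=e^{2\pi iu}$, we obtain
\[
S(\alpha):=\sum_{L<j\le2L}\chi_L(G_j)=\eta L+Z(\alpha)+O(1),\qquad Z=\sum_{0<|a|\le A}\ \sum_{L<j\le2L}c_a\,\mathrm e(aG_j).
\]
The required integers exist whenever $S(\alpha)>0$. Expanding the square gives
\[
\int|Z|^2w\,d\alpha\le\eta^2\sum_{a,a',j,l}\Big|\int\mathrm e\big((aj^2-a'l^2)\alpha\big)\,\mathrm e\big((a-a')b(\alpha)\big)\,w(\alpha)\,d\alpha\Big|.
\]

The $k$th derivative of $\mathrm e((a-a')b)\,w$ is $O_k(A^k)$. If $|aj^2-a'l^2|>L$, then $k$ integrations by parts bound the integral by $O_k((A/L)^k)$, which is $O(L^{-4})$ for a large fixed $k$. There are at most $4L^4$ such terms, so their sum is $O(1)$. In the remaining terms $a$ and $a'$ have the same sign. There are $2T$ of them, with $T$ as in Lemma~\ref{lem:count}, and each is $O(1)$. Thus
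\[
\int|Z|^2w\,d\alpha=O\big((\eta L)^2L^{-\epsilon/5}\big).
\]
Since $\eta L=L^\epsilon\to\infty$, the equality $S(\alpha)=0$ forces $|Z(\alpha)|\ge\eta L/2$ for large $L$. By Chebyshev's inequality, $\int_{\{S=0\}}w\,d\alpha=O(L^{-\epsilon/5})$. This is summable over powers of two, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}(b)]
Fix $\epsilon\in(0,1/2)$ and write $\delta=|r-o|$. Constants may depend on $o$, $\epsilon$ and $t$.

We first bound $D^*$ from above. By Lemma~\ref{lem:hermite}, $h_n$ has $O(\sqrt n)$ zeros in any fixed bounded interval. So, within a bounded interval, the points at distance at most $n^{-3/2-\epsilon}$ from a zero of $h_n$ have measure $O(n^{-1-\epsilon})$. We apply the Borel--Cantelli lemma and also discard the countably many zeros themselves. For almost every $o$, there is then $c>0$ such that, for all $n\ge1$, every zero of $h_n$ is at distance at least $cn^{-3/2-\epsilon}$ from $o$. Lemma~\ref{lem:reduce}(i) applies with $N=(c/\delta)^{2/(3+2\epsilon)}$. For small $\delta$ it gives
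\begin{equation}\label{eq:upper}
\log(1/D^*(o,r))\ge c'\delta^{-2/(3+2\epsilon)}.
\end{equation}

We now bound $D^H$ from below by finding an $n$ for Lemma~\ref{lem:reduce}(ii). Since $h_n(-x)=(-1)^nh_n(x)$, we may assume $o>0$. Let $o$ satisfy Lemma~\ref{lem:metric} for both signs, and let $J\subset(0,\infty)$ be a compact interval with $o$ in its interior. Write $r=o+\sigma\delta$. There are $c_1,c_2>0$ such that, for large $L$ and $L<j\le2L$,
\[
c_1L^2\le-G_j'\le c_2L^2\quad\text{on }J.
\]
Let $L$ be the smallest power of two with $c_1L^2\delta\ge3\eta$, where $\eta=L^{-1+\epsilon}$. As $\delta\to0$, we have $L\asymp\delta^{-1/(3-\epsilon)}$ and $L^2\delta=O(\eta)$. Take $j$ and $m$ from Lemma~\ref{lem:metric}. Then, for a constant $C$,
\[
\sigma(G_j(o)-m)\in[\eta,2\eta],\qquad\sigma(G_j(r)-m)\in[-C\eta,-\eta].
\]
Since $\eta\to0$, Lemma~\ref{lem:phase} applies at both points. Its error term $O(j^{-2})$ is negligible compared with $\eta$. So, for $n=2m+1\asymp L^2$, we have $h_n(o)h_n(r)<0$ and $|h_n(o)|\ge cL^{-5/2}$. Lemma~\ref{lem:reduce}(ii) gives
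\begin{equation}\label{eq:lower}
\log(1/D^H(o,r))=O(L^2)=O\big(\delta^{-2/(3-\epsilon)}\big).
\end{equation}
The result follows from Equations~\ref{eq:upper} and~\ref{eq:lower} and $D^H\le D^*$, on letting $\epsilon\to0$ along a sequence.
\end{proof}

\subsection{Isotropic Noise in Higher Dimensions}\label{app:isotropic}
\begin{proof}[Proof of Proposition~\ref{prop:isotropic}]
This is the family of Proposition~\ref{prop:examples} with all $\kappa_j=1$. Give the symmetric $d\times d$ matrices the Frobenius inner product. Write $Q_x=xx^\top-I_d$, and $\hat v=v/|v|$ for a non-zero vector or matrix $v$.

With probability $1/2$, let $\phi(x)=u\cdot x$ for a uniformly random unit vector $u$. Otherwise, let $\phi(x)=(U\cdot Q_x)/\sqrt2$ for a uniformly random symmetric matrix $U$ of norm one. These are eigenfunctions with rates $1$ and $2$, and they satisfy $|\phi(y)|\le C_d(1+|y|^2)$.

The eigenvalues of $Q_x$ are $|x|^2-1$ and, with multiplicity $d-1\ge1$, the number $-1$. So $Q_x\ne0$, and its smallest eigenvalue is $-1$. If $Q_{x'}=cQ_x$ with $c>0$, then $c=1$ and $x'=\pm x$. Hence, with positive probability, the quadratic eigenfunction takes opposite signs at any $x,x'$ with $x'\ne\pm x$. The linear one does so when $x'=-x\ne0$. The distribution is therefore sign-isolating.

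In any Euclidean space, a uniformly random unit vector $u$ satisfies $\EX[u\,\one\{u\cdot v>0\}]=c\,\hat v$, with $c>0$ depending only on the dimension. For non-zero $v$ and $v'$ this gives
\[
\EX\big[(u\cdot v)\big(\one\{u\cdot v>0\}-\one\{u\cdot v'>0\}\big)\big]=\tfrac c2\,|v|\,|\hat v-\hat v'|^2.
\]
By Equation~\ref{eq:signed}, for $o,r\ne0$,
\[
D_t(o,r)=c_1\rho\,|o|\,|\hat o-\hat r|^2+c_2\rho^2\,|Q_o|\,|\hat Q_o-\hat Q_r|^2,
\]
where $c_1,c_2>0$ depend only on $d$. On $A$, both $|x|$ and $|Q_x|$ lie between positive constants. Let $e_+(x)$ and $e_-(x)$ be the largest and smallest eigenvalues of $\hat Q_x$. Then $|e_-(x)|=1/|Q_x|$ and $|x|^2=1+e_+(x)/|e_-(x)|$. Eigenvalues are Lipschitz functions of a symmetric matrix, so $\big||o|-|r|\big|\le C|\hat Q_o-\hat Q_r|$ on $A$. Therefore $|o-r|\le C'(|\hat o-\hat r|+|\hat Q_o-\hat Q_r|)$, and the bound on $D_t$ follows.
\end{proof}

\begin{thebibliography}{20}

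\bibitem[Dasgupta and Ghosh(2013)]{dasgupta2013}
Dasgupta, A.; and Ghosh, A. 2013.
Crowdsourced judgement elicitation with endogenous proficiency.
In \emph{Proceedings of the 22nd International Conference on World Wide Web}, 319--330.

\bibitem[Ehm et~al.(2016)]{ehm2016}
Ehm, W.; Gneiting, T.; Jordan, A.; and Kr\"uger, F. 2016.
Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings.
\emph{Journal of the Royal Statistical Society, Series B}, 78(3): 505--562.

\bibitem[Faltings et~al.(2017)]{faltings2017}
Faltings, B.; Jurca, R.; and Radanovic, G. 2017.
Peer Truth Serum: Incentives for crowdsourcing measurements and opinions.
arXiv:1704.05269.

\bibitem[Fouvry and Iwaniec(1989)]{fouvry1989}
Fouvry, \'E.; and Iwaniec, H. 1989.
Exponential sums with monomials.
\emph{Journal of Number Theory}, 33(3): 311--333.

\bibitem[Frongillo et~al.(2025)]{frongillo2025}
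Frongillo, R.; Kash, I.; and Monroe, M. 2025.
Peer prediction with more signals than reports.
arXiv:2503.16280.

\bibitem[Frongillo and Witkowski(2017)]{frongillo2017}
Frongillo, R.; and Witkowski, J. 2017.
A geometric perspective on minimal peer prediction.
\emph{ACM Transactions on Economics and Computation}, 5(3).

\bibitem[Greene and Shiohama(1979)]{greene1979}
Greene, R.~E.; and Shiohama, K. 1979.
Diffeomorphisms and volume-preserving embeddings of noncompact manifolds.
\emph{Transactions of the American Mathematical Society}, 255: 403--414.

\bibitem[Indritz(1961)]{indritz1961}
Indritz, J. 1961.
An inequality for Hermite polynomials.
\emph{Proceedings of the American Mathematical Society}, 12: 981--983.

\bibitem[Jakobson and Mangoubi(2009)]{jakobson2009}
Jakobson, D.; and Mangoubi, D. 2009.
Tubular neighborhoods of nodal sets and Diophantine approximation.
\emph{American Journal of Mathematics}, 131(4): 1109--1135.

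\bibitem[Kong et~al.(2020)]{kong2020}
Kong, Y.; Schoenebeck, G.; Tao, B.; and Yu, F.-Y. 2020.
Information elicitation mechanisms for statistical estimation.
In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, volume~34.

\bibitem[Lancaster(1958)]{lancaster1958}
Lancaster, H.~O. 1958.
The structure of bivariate distributions.
\emph{Annals of Mathematical Statistics}, 29(3): 719--736.

\bibitem[Milgrom and Segal(2002)]{milgrom2002}
Milgrom, P.; and Segal, I. 2002.
Envelope theorems for arbitrary choice sets.
\emph{Econometrica}, 70(2): 583--601.

\bibitem[Miller et~al.(2005)]{miller2005}
Miller, N.; Resnick, P.; and Zeckhauser, R. 2005.
Eliciting informative feedback: The peer-prediction method.
\emph{Management Science}, 51(9): 1359--1373.

\bibitem[Radanovic and Faltings(2014)]{radanovic2014}
Radanovic, G.; and Faltings, B. 2014.
Incentives for truthful information elicitation of continuous signals.
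In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, volume~28.

\bibitem[Richardson(2024)]{richardson2024thesis}
Richardson, A. 2024.
\emph{Extensions of Peer Prediction Incentive Mechanisms}.
Ph.D. thesis no.~9803, EPFL.

\bibitem[Richardson and Faltings(2024)]{richardson2024peer}
Richardson, A.; and Faltings, B. 2024.
Peer Neighborhood mechanisms: A framework for mechanism generalization.
In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, volume~38. arXiv:2312.12303.

\bibitem[Rudnick and Sarnak(1998)]{rudnick1998}
Rudnick, Z.; and Sarnak, P. 1998.
The pair correlation function of fractional parts of polynomials.
\emph{Communications in Mathematical Physics}, 194: 61--70.

\bibitem[Schur(1929)]{schur1929}
Schur, I. 1929.
Einige S\"atze \"uber Primzahlen mit Anwendungen auf Irreduzibilit\"atsfragen, II.
\emph{Sitzungsberichte der Preussischen Akademie der Wissenschaften, Physikalisch-Mathematische Klasse}, 370--391.

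\bibitem[Shnayder et~al.(2016)]{shnayder2016}
Shnayder, V.; Agarwal, A.; Frongillo, R.; and Parkes, D.~C. 2016.
Informed truthfulness in multi-task peer prediction.
In \emph{Proceedings of the 2016 ACM Conference on Economics and Computation}, 179--196.

\bibitem[Song et~al.(2026)]{song2026}
Song, J.; Rolandi, T.; Novocky, A.; Biffis, E.; and Knottenbelt, W. 2026.
Manipulation-resistant oracles via continuous peer prediction.
arXiv:2610.35888.

\end{thebibliography}

\end{document}
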